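# On the Non-monotone Convergence Rate of Encoder-only Shallow Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the scaling factor inside the softmax governs the training time of an encoder-only shallow Transformer on long sequences. Earlier work compares the scalings $m^{-1/2}$ and $m^{-1}$ at width $m$ through one-sided bounds, and suggests that training slows down as attention degenerates to pooling. For sequences of $L$ i.i.d. tokens with nonzero mean, we prove matching upper and lower bounds for these two scalings and for all those between them. Once there are more sequences than token dimensions, gradient descent takes $\Theta(L)$ steps under the standard scaling and $\Theta(L^{3/2})$ steps under pooling. An intermediate scaling takes $\Theta(L^{5/2-3/(2k)})$ steps, where $k\ge2$ is an explicit interpolation degree. Weak attention is therefore polynomially slower than no attention. For centered tokens, the ranking of the two classical scalings is reversed. The proofs identify the order of every singular value of the last hidden layer.

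## 1 Introduction

Under suitable conditions, gradient descent (GD) drives the training loss of a wide Transformer to zero (Wu et al., 2023; Qin et al., 2025). Much less is known about how long this takes, or how the design of the attention layer affects the time.

One design choice is the scaling factor $\tau_0$. For an input $X\in\mathbb R^{L\times d}$ with $L$ tokens, self-attention of width $m$ computes
$$
\operatorname{softmax}\!\big(\tau_0XW_Q^\top W_KX^\top\big)XW_V^\top,\qquad W_Q,W_K,W_V\in\mathbb R^{m\times d}.
$$
At Gaussian initialization the logits have size $\epsilon=\tau_0\sqrt m$. Two values are common.

- $\tau_0=m^{-1/2}$ is the standard choice (Vaswani et al., 2017). The logits have order one.
- $\tau_0=m^{-1}$ is used in infinite-width analyses (Hron et al., 2020). The logits vanish, and attention becomes mean pooling.

Wu et al. (2023) study both and argue that the second is slower because pooling discards information. Their argument compares two lower bounds on the rate, so it determines neither rate. It also leaves out the scalings in between. If lost information were the whole explanation, every increase of $\tau_0$ would help. We therefore ask:

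> *Does a little attention train faster than none?*

The answer is no. We study the model of Wu et al. with all weights trained from LeCun or He initialization, on a fixed number $N$ of long sequences.

- *Scaling:* For $N>d$ and tokens with nonzero mean, we find the order of the training time for every $\tau_0\in[m^{-1},m^{-1/2}]$. Every scaling with $L^{-1/2}\ll\epsilon\ll L^{-1/6}$ is slower than both endpoints. For $N\le d$, all scalings have the same order.
- *Spectrum:* We find the order of every singular value of the last hidden layer, for any diverging width. Under $\tau_0=m^{-1}$, the smallest one first decreases and then increases as the network is widened.
- *Data:* For centered tokens, pooling takes $\Theta(1)$ steps and the standard scaling takes $\Theta(L)$.

The mechanism is as follows. Under pooling, a sequence reaches the ReLU layer as a single point, its token mean. Two means differ by about $L^{-1/2}$, and the neurons whose kinks fall between them provide nonlinear features. Attention spreads each point into a cloud of radius $\epsilon$. Once $\epsilon\gg L^{-1/2}$, averaging over the cloud smooths the kinks and weakens those features. The clouds carry new information in their sampling noise, but this compensates only at larger $\epsilon$.

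## 2 Related work

**Convergence of shallow Transformers:** Wu et al. (2023) bound the rate through the smallest singular value $\alpha$ of the last hidden layer. Their estimate of $\alpha$ assumes $L\le d$. It also needs $N\le d$, as Arda et al. (2026) observe. Qin et al. (2025) add residual connections and give a one-sided rate in terms of singular values at initialization. Barboni et al. (2026) characterize positive definiteness of attention kernels. Arda et al. obtain bounds independent of $L$ for projected GD with independent heads and targets of bounded kernel norm. Our labels have no such norm constraint. None of these works gives matching bounds in $L$ and $\tau_0$.

**Long sequences:** We treat attention as a map on token distributions (Sander et al., 2022) and as the gradient of a log-partition function (Ramsauer et al., 2021). Boursier and Boyer (2026) compare training on long prompts with its infinite-prompt limit. In our setting all sequences have the same limit, so training is governed by the fluctuations around it. Chen et al. (2025) find critical scalings for signal propagation, and Hayase et al. (2025) study the spectrum of the attention matrix within one sequence. We study the Gram matrix across sequences.

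**Flat limits of kernels:** When data points cluster, the eigenvalues of a kernel matrix form groups indexed by polynomial degree (Schaback, 2005; Wathen and Zhu, 2015). Finite smoothness cuts this hierarchy off (Barthelmé and Usevich, 2021). Our pooling endpoint is an instance of that phenomenon, and we borrow the use of polynomial moments in the min–max principle. The new points are that attention removes the cutoff and that token sampling creates a different one.

## 3 Problem setting

### 3.1 Notation

Our $L$ and $m$ are the $d_s$ and $d_m$ of Wu et al. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The integral of $g$ against a measure $\rho$ is $\rho[g]$.

Throughout, $d\ge2$ and $N\ge2$ are fixed, $L\to\infty$, $m=m(L)\to\infty$, and $\tau_0=\tau_0(L)\in[m^{-1},m^{-1/2}]$. Put
$$
\epsilon=\tau_0\sqrt m,\qquad h=L^{-1/2},\qquad r=\max(\epsilon,h).
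$$
We write $U\lesssim V$ if $U\le CV$ for a factor $C$ that is bounded in probability. When the two sides depend on a vector or a training step, one factor serves for all of them. We write $U\asymp V$ if $U\lesssim V\lesssim U$, and $U\ll V$ if $U/V\to0$ in probability.

### 3.2 Model formulation

Let $x_{n1},\dots,x_{nL}$ be the tokens of $X_n$, let $A=\tau_0W_K^\top W_Q$, and let $\sigma$ be the ReLU. The model applies self-attention, ReLU, average pooling and a linear output:
$$
z_{ni}=\frac{\sum_j e^{x_{nj}^\top Ax_{ni}}x_{nj}}{\sum_j e^{x_{nj}^\top Ax_{ni}}},\qquad
f(X_n;\theta)=w_O^\top\frac1L\sum_{i=1}^L\sigma(W_Vz_{ni}).
$$
The initial weights are independent centered Gaussians, independent of the data. LeCun initialization gives variance $1/d$ to the entries of $W_Q,W_K,W_V$ and variance $1/m$ to those of $w_O$. He initialization doubles both.

The outputs form the vector $Fw_O$, where $F\in\mathbb R^{N\times m}$ is the last hidden layer. The residual is $e=Fw_O-y$ and the loss is $\ell(\theta)=\frac12|e|^2$. GD updates all four weight arrays with step size $\gamma$, using $\sigma'(0)=0$. Superscripts denote training steps.

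Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $F^0F^{0\top}/m$. The smallest singular value of $F^0$ is $\alpha=\sqrt{m\lambda_N}$.

## 4 Main results

Section 4.1 reduces training to the spectrum at initialization. Sections 4.2 and 4.3 treat tokens with nonzero and zero mean, and Section 4.4 compares the outcomes.

### 4.1 General framework for the training time

**Assumption 1.** The tokens lie in a fixed ball, and $|y|\lesssim1$.

**Proposition 1.** *Suppose that Assumption 1 holds, $\alpha^4\gg m$, and $0<\gamma\le\frac14\|F^0\|^{-2}$. With probability tending to one,*
$$
\ell(\theta^t)\le(1-\gamma\alpha^2/16)^{2t}\,\ell(\theta^0)\quad\text{for all }t\ge0.
$$
*Moreover,*
$$
\sup_{t\ge0}\big|e^t-(I-\gamma F^0F^{0\top})^te^0\big|\ll1. \tag{1}
$$

**Remark:** This is a lazy-training statement (Chizat et al., 2019). The proof, in Appendix B, adapts the last-layer argument of Nguyen (2021) and Wu et al. (2023). We need (1) in order to bound the time from below.

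From now on $\gamma=\eta\|F^0\|^{-2}$ for a fixed $\eta\in(0,1/4]$. This is the largest stable order, since the linear recursion in (1) diverges for $\eta>2$. We say that GD *takes $\Theta(T)$ steps* if, for deterministic $t=t(L)$,

- $\ell(\theta^t)\ll1$ whenever $t/T\to\infty$, and
- $\ell(\theta^t)\gtrsim1$ whenever $t=O(T)$.

### 4.2 Tokens with nonzero mean under every scaling

**Assumption 2.** All tokens are i.i.d. from a law $\rho$ with a compactly supported $C^\infty$ density. Its mean is $\mu$ and its covariance is $\Sigma$.

Let
$$
k(i)=\min\Big\{k\ge0:\tbinom{k+d-1}{d-1}\ge i\Big\}.
$$
This is the least degree at which polynomials in $d-1$ variables interpolate $i$ generic points. Note that $k(i)\ge2$ exactly when $i>d$.

**Theorem 1 (Spectrum).** *Under Assumption 2 with $\mu\ne0$, for every $i\le N$,*
$$
\lambda_i\asymp\bar\lambda_i:=
\begin{cases}
1,& i=1,\\
h^2,& 2\le i\le d,\\
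r^3(h/r)^{2k(i)}+\epsilon^3h^2,& i>d.
\end{cases}
$$

**Remark:** No relation between $m$ and $L$ is required. In the last line, the first term comes from the token means and decreases in $\epsilon$ once $\epsilon>h$. The second comes from sampling noise and increases in $\epsilon$.

**Proof sketch:** A fraction of order $r$ of the neurons have a kink near the attention outputs, and these neurons have activations of size $r$. This gives the factor $r^3$. By homogeneity, only the $d-1$ directions transverse to $\mu$ matter. Separating $i$ sequences then requires a Taylor term of degree $k(i)$ in the relative shift $h/r$. A separate anti-concentration argument shows that the sampling noise cannot be cancelled. Appendix C gives the proof.

**Assumption 3.** The label vector is a bounded function of the inputs plus independent $\mathcal N(0,\varsigma^2I)$ noise, with $\varsigma>0$ fixed.

**Theorem 2 (Training time).** *Suppose that Assumptions 2 and 3 hold, $\mu\ne0$, and $m\ge L^5$. Then GD converges to zero loss with probability tending to one, and it takes $\Theta(1/\bar\lambda_N)$ steps.*

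*For $N\le d$ this is $\Theta(L)$ under every scaling. For $N>d$, put $k=k(N)$, $a_*=\frac12-\frac1{2k}$ and $\epsilon=L^{-a}$. The number of steps is as follows.*

| Scaling | Order of the number of steps |
|---|---|
| $a=0$, that is, $\tau_0=m^{-1/2}$ | $L$ |
| $0\le a\le a_*$ | $L^{1+3a}$ |
| $a=a_*$, the slowest scaling | $L^{5/2-3/(2k)}$ |
| $a_*\le a\le1/2$ | $L^{k-(2k-3)a}$ |
| $a\ge1/2$, including $\tau_0=m^{-1}$ | $L^{3/2}$ |

The next result describes the whole loss curve. It also shows that the slowdown needs neither label noise nor a single token law.

**Corollary 1.** *Modify the setting of Theorem 2 in any one of the following ways.*

*(a) Let $y\sim\mathcal N(0,I)$ be independent of the inputs, and let $\bar\lambda_i\asymp L^{-s_i}$. For every $s>0$ distinct from all $s_i$, the quantity $2\ell(\theta^{\lfloor L^s\rfloor})$ converges in law to a $\chi^2$ variable with $\#\{i:s_i>s\}$ degrees of freedom.*

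*(b) Let $y_n=\cos(\sqrt L\,b^\top\bar x_n)$, where $\bar x_n$ is the token mean and $b\in\mu^\perp\setminus\{0\}$ is fixed. Then $\ell(\theta^t)\gtrsim1$ for $t\ll1/\bar\lambda_N$, and $\ell(\theta^t)\ll1$ for $t\gg1/\bar\lambda_N$.*

*(c) Split the sequences into independent groups, each satisfying Assumption 2 with its own law. Suppose that the means are nonzero and pairwise non-parallel, and that the largest group has $N_*\ge2$ members. Then GD takes $\Theta(1/\bar\lambda_{N_*})$ steps.*

### 4.3 Centered tokens under the two classical scalings

**Theorem 3.** *Suppose that Assumptions 2 and 3 hold, $\mu=0$, and $m\gg L^2$.*

*(a) If $\tau_0=m^{-1/2}$, then $\lambda_1\asymp1$, $\lambda_2\asymp\lambda_N\asymp1/L$, and GD takes $\Theta(L)$ steps.*

*(b) If $\tau_0=m^{-1}$, then $\lambda_1\asymp\lambda_N\asymp1/L$, and GD takes $\Theta(1)$ steps.*

**Remark:** Here $\alpha$ has the same order under both scalings. Attention creates a large feature common to all sequences, which forces a step size $L$ times smaller.

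Theorems 2 and 3 and Corollary 1 are proved in Appendix D.

### 4.4 Discussion of the results

**Comparison of scalings:** For $\mu\ne0$ and $N>d$, Theorem 2 confirms the ranking proposed by Wu et al. and measures the gap as $\sqrt L$. The path between the two scalings is not monotone. Three sequences in dimension two already give a peak of $L^{7/4}$, and the peak exponent approaches $5/2$ as $N$ grows.

**Comparison of widths:** Substituting $\tau_0=m^{-1}$ in Theorem 1 gives, for $N>d$,
$$
\alpha^2\asymp
\begin{cases}
m^{-1/2}L^{-1},& m\le L^{1-1/k},\\
m^{k-1/2}L^{-k},& L^{1-1/k}\le m\le L,\\
mL^{-3/2},& m\ge L.
\end{cases}
$$
In the first range, adding neurons lowers $\alpha$ even without normalizing by $m$. Below the widths covered by Proposition 1, this is a statement about initialization only.

**Technical difficulty:** A central limit theorem for the features does not give the term $\epsilon^3h^2$. The fluctuation of the token mean moves the cloud by far more than the noise to be detected, and it is correlated with that noise. We condition on the sums of pairs of tokens, which fixes the mean exactly. The remaining noise is nondegenerate because the smooth response of softmax cannot cancel a ReLU kink.

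## 5 Conclusion

On long sequences, the training time of a shallow Transformer is not monotone in the softmax scaling. Attention blurs the information that pooling uses before it supplies enough of its own.

Our constants depend on $N$, $d$ and the token law. The training results concern the lazy regime under LeCun or He initialization, and we report no experiments. Growing $N$, finite vocabularies, positional embeddings and residual connections remain open.

## Appendix A: Theoretical background

We use three standard facts.

**(A1)** Let $\hat\rho$ be the empirical law of $L$ samples from $\rho$. Let $g_\vartheta$ be indexed by a bounded Euclidean set, and be uniformly bounded and uniformly Lipschitz in $\vartheta$ on the support of $\rho$. Then $\sup_\vartheta|(\hat\rho-\rho)[g_\vartheta]|\lesssim h$. If $\hat\vartheta\to\vartheta_0$ in probability, then $|(\hat\rho-\rho)[g_{\hat\vartheta}-g_{\vartheta_0}]|\ll h$ (van der Vaart, 1998, Example 19.7 and Lemma 19.24).

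**(A2)** Let $\zeta_1,\dots,\zeta_m$ be i.i.d. vectors and let $g$ be square integrable. Uniformly over half-spaces and slabs $C$, the sum $\sum_q(g\mathbf 1_C)(\zeta_q)$ is within $O_P(\sqrt m)$ of its mean (van der Vaart and Wellner, 1996, Section 2.6 and Theorem 2.14.1).

**(A3)** Consider independent variables bounded by $M$, with total variance $v$. By the Berry–Esseen theorem, their sum lies in a given interval of length $\delta$ with probability at most $C(\delta+M)/\sqrt v$, for an absolute constant $C$.

## Appendix B: Proof of Proposition 1

Let $w_q$ be the rows of $W_V$ and $o_q$ the entries of $w_O$. Put
$$
g(z)=\sum_qo_q\sigma(w_q^\top z),\qquad \nabla g(z)=\sum_qo_q\mathbf 1\{w_q^\top z>0\}w_q.
$$
The differential of $z_{ni}$ in $A$ is a weighted token covariance matrix applied to $(dA)x_{ni}$. Hence $z_{ni}$ is bounded and Lipschitz in $A$, uniformly in $L$. It follows that
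$$
\|F(W_V',A')-F(W_V,A)\|\lesssim\|W_V'-W_V\|_F+\|W_V\|_F\|A'-A\|. \tag{2}
$$

**Initialization.** The three weight matrices have Frobenius norm $\lesssim\sqrt m$, and $|w_O^0|\lesssim1$. Applying (A2) to the vectors $(\sqrt m\,o_q^0,w_q^0)$ gives
$$
\sup_z|\nabla g^0(z)|\lesssim1,\qquad
\sup_{|z|=1}\sum_q|o_q^0||w_q^0|\,\mathbf 1\{|w_q^{0\top}z|\le m^{-1/2}\}\lesssim1. \tag{3}
$$
Indeed, the first sum has mean zero and the second has mean $O(1)$. In particular $|e^0|\lesssim1$.

Put $\Lambda=\sqrt m/\alpha$. Then $\Lambda\gtrsim1$, and $\Lambda^2/\alpha^2=m/\alpha^4\ll1$.

**Induction hypothesis.** Suppose that for all $s\le t$,
$$
\begin{gathered}
|e^s|\le|e^0|,\qquad |w_O^s-w_O^0|\le8|e^0|/\alpha,\qquad \|F^s-F^0\|\le\alpha/2,\\
\|W_V^s-W_V^0\|_F\le m^{-1/2},\qquad \|W_Q^s-W_Q^0\|_F+\|W_K^s-W_K^0\|_F\le1.
\end{gathered} \tag{4}
$$
To pass from $\nabla g^s$ to $\nabla g^0$, change the output weights, then the rows, then the indicators. These changes cost $O_P(\Lambda)$, $O_P(1)$ and, by (3), $O_P(1)$. Thus $\sup_z|\nabla g^s(z)|\lesssim\Lambda$, and the same bound holds for the Lipschitz constant of $g^s$.

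Since $\tau_0\sqrt m\le1$, one step changes $W_V$ by $\lesssim\gamma|e^s|$ and changes $W_Q,W_K$ by $\lesssim\gamma\Lambda|e^s|\ll1$, in Frobenius norm. It therefore changes $A$ by $\lesssim\gamma\Lambda|e^s|$.

With $H^s=F^sF^{s\top}$, we have
$$
e^{s+1}=(I-\gamma H^s)e^s+\xi^s,\qquad
\xi^s=(F^{s+1}-F^s)\big(w_O^s-\gamma F^{s\top}e^s\big).
$$
To bound $(F^{s+1}-F^s)w_O^s$, change $A$ first, using the Lipschitz bound on $g^s$, and then change $W_V$. To bound the other term, use (2) and $\gamma\|F^s\|\le1/\alpha$. Both terms are $\lesssim\gamma\Lambda^2|e^s|$. Hence
$$
|\xi^s|\le\kappa\gamma\alpha^2|e^s|
$$
for some $\kappa\ll1$ that does not depend on $s$ or $t$.

**Closing the induction.** By (4), $\alpha^2I/4\preceq H^s\preceq I/\gamma$. On the event $\kappa\le1/16$, and for $e^s\neq0$,
$$
|e^{s+1}|\le|e^s|-\frac{\gamma|F^{s\top}e^s|^2}{4|e^s|}
\le|e^s|-\frac\alpha8\gamma|F^{s\top}e^s|
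\le\Big(1-\frac{\gamma\alpha^2}{16}\Big)|e^s|.
$$
If $e^s=0$, GD has stopped. Summing gives
$$
\sum_{s\le t}\gamma|F^{s\top}e^s|\le8|e^0|/\alpha,\qquad
\sum_{s\le t}\gamma|e^s|\le16|e^0|/\alpha^2.
$$
The first inequality controls $w_O^{t+1}$. By the second, $W_V$ moves in total by $\lesssim\alpha^{-2}\ll m^{-1/2}$, and $W_Q,W_K,A$ move by $\lesssim\Lambda/\alpha^2\ll1$. By (2),
$$
\|F^{t+1}-F^0\|\lesssim m/\alpha^3\ll\alpha. \tag{5}
$$
All implicit factors are fixed at initialization. So (4) holds for all times on one event of probability tending to one, which proves the first claim.

**Comparison with the linear recursion.** Let $\bar e^s=(I-\gamma H^0)^se^0$ and $D^s=e^s-\bar e^s$. Then
$$
D^{s+1}=(I-\gamma H^s)D^s-\gamma(H^s)^{1/2}\zeta^s+\xi^s,\qquad
\zeta^s=(H^s)^{-1/2}(H^s-H^0)\bar e^s.
$$
Since $H^s-H^0=F^s(F^s-F^0)^\top+(F^s-F^0)F^{0\top}$, we have $|\zeta^s|\le\kappa'|F^{0\top}\bar e^s|$, where $\kappa'=3\sup_s\|F^s-F^0\|/\alpha$. By (5), $\kappa'\ll1$.

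The block matrix $[\,I-\gamma H^s,\ (\gamma H^s)^{1/2}\,]$ has norm at most one. Therefore
$$
|D^{s+1}|\le\big(|D^s|^2+\gamma|\zeta^s|^2\big)^{1/2}+|\xi^s|.
$$
Iterating, and using $\sum_s\gamma|F^{0\top}\bar e^s|^2\le|e^0|^2$, we obtain
$$
|D^t|\le\Big(\sum_s\gamma|\zeta^s|^2\Big)^{1/2}+\sum_s|\xi^s|\le(\kappa'+16\kappa)|e^0|\ll1.\qquad∎
$$

## Appendix C: Proof for the spectrum

### C.1 Reductions and the attention outputs

All weights in this appendix are initial weights. Write $A=\epsilon B$, where $B=W_K^\top W_Q/\sqrt m$. This matrix is independent of the data and of $W_V$. It converges in law to a matrix with i.i.d. Gaussian entries, so it lies in a fixed compact set of invertible matrices with probability as close to one as we wish.

A bound in probability holds if every subsequence has a further subsequence along which it holds. We may therefore condition on $B$ and assume that it is deterministic, with an invertible limit $B_\infty$. We may also assume that $\epsilon$, $h/r$ and $\epsilon/r$ converge. There are three cases:

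- **(I)** $\epsilon\to0$ and $\lim h/r>0$.
- **(II)** $\epsilon\to0$ and $h/r\to0$, so that $r=\epsilon$.
- **(III)** $\lim\epsilon>0$.

Define
$$
\varphi_n(w)=\frac1L\sum_i\sigma(w^\top z_{ni}),
$$
so that $F_{nq}=\varphi_n(w_q)$. For $c\in\mathbb R^N$, put $\varphi_c=\sum_nc_n\varphi_n$, and use the same convention for other families of functions.

Let $\|\cdot\|_2$ be the $L^2$ norm under the law of $w_q$, and let $\|\cdot\|_{2,U}$ be its restriction to a set $U$. Let $\|\cdot\|_\infty$ be the supremum on the unit sphere. Our functions are positively homogeneous, so $\|\cdot\|_2$ is a constant multiple of the $L^2$ norm on the sphere. We first study the matrix $K$ defined by $c^\top Kc=\|\varphi_c\|_2^2$.

Consider one sequence, with empirical law $\hat\rho$ and mean $\bar x$. Put
$$
\psi(\xi)=\log\rho[e^{\xi^\top x}],\qquad
Y(x)=\int_0^1\nabla^2\psi(s\epsilon Bx)\,Bx\,ds.
$$
Define $\hat\psi$ and $\hat Y$ in the same way from $\hat\rho$. Then
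$$
z_i=\nabla\hat\psi(\epsilon Bx_i)=\bar x+\epsilon\hat Y(x_i). \tag{6}
$$

**Lemma 1.** *The map $Y$ is a diffeomorphism onto an open set and depends smoothly on $(\epsilon,B)$, including at $\epsilon=0$. Uniformly for $x$ in the support of $\rho$, we have $|\hat Y(x)-Y(x)|\lesssim h$ and*
$$
\hat Y(x)-Y(x)=(\hat\rho-\rho)[Q(x,\cdot)]+O_P(h^2),
$$
*where $Q(x,x')$ is a deterministic smooth function of $(x,x',\epsilon,B)$.*

*Proof.* The Hessian of $\psi$ is positive definite, so $\nabla\psi$ is a diffeomorphism onto its image. For $\epsilon>0$ we have $Y(x)=(\nabla\psi(\epsilon Bx)-\mu)/\epsilon$, and for $\epsilon=0$ we have $Y(x)=\Sigma Bx$. Smooth dependence follows from the integral formula.

The matrix $\nabla^2\hat\psi(\xi)$ is a smooth function of the $\hat\rho$-averages of $e^{\xi^\top x}(1,x,xx^\top)$. By (A1), these are within $O_P(h)$ of their means, uniformly for bounded $\xi$. The first average is bounded away from zero. Expand to first order in these averages and integrate over $s$. ∎

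We write $Y_\infty$ and $Q_\infty$ for the limits of $Y$ and $Q$.

### C.2 The sampling noise cannot be cancelled

**Lemma 2.** *In cases (II) and (III), for any $\mu$, we have $\|\varphi_c\|_2\gtrsim\epsilon^{3/2}h|c_n|$ for each $n$. The other sequences need only be independent of $X_n$.*

*Proof.* Take $n=1$.

**Step 1: neurons whose kinks cross the cloud.** Let $O$ be an open ball on which the density of $\rho$ is positive. Choose $z_0\in Y_\infty(O)$ and $\delta>0$ with two properties:

- $Y_\infty(O)$ contains the closed ball of radius $3N\delta$ around $z_0$.
- The vector $q=\mu/\epsilon+z_0$ satisfies $|q|\ge6N\delta$ for large $L$.

This is possible because $\mu/\epsilon$ either converges or diverges in norm. For $j\le N$, let
$$
\mathcal B_j=\{\omega\in S^{d-1}:\ 2j\delta\le\omega^\top q\le(2j+1)\delta\}.
$$
These bands are disjoint, and each has measure $\gtrsim1/|q|\gtrsim\epsilon$.

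Take $\omega_j\in\mathcal B_j$ and a unit vector $p\in\mathbb R^N$. By (6), $\sum_jp_j\varphi_1(\omega_j)=\epsilon Z$, where
$$
Z=\hat\rho[g(\Delta+\hat Y)],\qquad
g(z)=\sum_jp_j\,\sigma\big(b_j+\omega_j^\top(z-z_0)\big).
$$
Here $b_j=\omega_j^\top q$ and $\Delta=(\bar x-\mu)/\epsilon$. Note that $|\Delta|\ll1$. We claim that
$$
\lim_{\delta_1\downarrow0}\ \limsup_{L\to\infty}\ \sup_{p,\omega_1,\dots,\omega_N}\mathbb P(|Z|\le\delta_1h)=0. \tag{7}
$$

By compactness, it suffices to prove $|Z|\gtrsim h$ along deterministic sequences on which $(p,\omega_j,b_j)$ converge. Let $g_\infty$ be the limit of $g$. Its $N$ hyperplanes lie at distinct distances from $z_0$, all at most $3N\delta$. They are therefore distinct, and each meets $Y_\infty(O)$. Some limiting coefficient $p_j$ is nonzero. Hence $g_\infty\circ Y_\infty$ fails to be differentiable at some point of $O$.

**Step 2: linearization.** Write
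$$
Z=\rho[g(\Delta+Y)]+(\hat\rho-\rho)[g(\Delta+Y)]+\hat\rho\big[g(\Delta+\hat Y)-g(\Delta+Y)\big].
$$
The first term is a function of $\bar x$. By (A1), the second is $(\hat\rho-\rho)[g_\infty\circ Y_\infty]+o_P(h)$.

For the third term, fix $\delta_2>0$ and consider tokens $x$ for which $Y_\infty(x)$ is farther than $\delta_2$ from every limiting hyperplane. With probability tending to one, $g$ is affine between its two arguments for all these tokens, with gradient $\nabla g_\infty(Y_\infty(x))+o(1)$. Each remaining token contributes $O_P(h)$, uniformly. The limiting fraction of remaining tokens tends to zero with $\delta_2$, because $\rho$ has a density. So the third term is
$$
\hat\rho\big[\nabla g_\infty(Y_\infty)^\top(\hat Y-Y)\big]+o_P(h).
$$

Insert the expansion of Lemma 1. Replacing the outer $\hat\rho$ by $\rho$ costs a degenerate V-statistic with a bounded kernel, which is $O(1/L)$ in $L^2$. Replacing $Q$ by $Q_\infty$ then costs $o(h)$ in $L^2$. Thus, for a deterministic function $\Gamma_L$,
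$$
Z=\Gamma_L(\bar x)+\hat\rho[J]+o_P(h), \tag{8}
$$
where
$$
J(x')=g_\infty(Y_\infty(x'))+\rho\big[\nabla g_\infty(Y_\infty)^\top Q_\infty(\cdot,x')\big].
$$
The second summand of $J$ is smooth. Hence $J$ is continuous and is not affine on $O$.

**Step 3: conditioning on pair sums.** Let
$$
v=\mathbb E\operatorname{Var}\big(J(x_1)+J(x_2)\mid x_1+x_2\big).
$$
If $v=0$, then $J(x_1)+J(x_2)$ is a function of $x_1+x_2$ almost everywhere on $O\times O$. Fubini's theorem and continuity give $J(x_1)+J(x_2)=2J((x_1+x_2)/2)$ throughout $O\times O$. This makes $J$ affine on $O$, a contradiction. So $v>0$.

Condition on all sums $x_{2j-1}+x_{2j}$, and on $x_L$ if $L$ is odd. Then $\bar x$ is fixed and the pairs remain independent. By the law of large numbers, $L\hat\rho[J]$ has conditional variance $(v/2+o_P(1))L$. Now (A3) and (8) give
$$
\mathbb P(|Z|\le\delta_1h)\le C\delta_1/\sqrt v+o(1).
$$
This proves (7).

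**Step 4: averaging over neurons.** Draw the $\omega_j$ independently and uniformly from their bands. Choose a unit vector $p$ orthogonal to the $N-1$ vectors $(\varphi_n(\omega_j))_{j\le N}$ with $n\ge2$. This choice does not depend on $X_1$. For every $c$,
$$
\sum_j\varphi_c(\omega_j)^2\ge\Big(\sum_jp_j\varphi_c(\omega_j)\Big)^2=c_1^2\epsilon^2Z^2.
$$
By (7), Fubini's theorem and Markov's inequality, at least half of the tuples $(\omega_j)$ satisfy $|Z|>\delta_1h$, outside an event whose limiting probability tends to zero with $\delta_1$. Integrating over the bands gives $\|\varphi_c\|_2^2\gtrsim\epsilon\cdot c_1^2\epsilon^2h^2$. ∎

### C.3 The blurred features

In this subsection $\mu\ne0$ and $\epsilon\to0$. Put $\mu_*=\mu+\epsilon\rho[Y]$ and $V=Y-\rho[Y]$. Then $V$ converges to $V_\infty(x)=\Sigma B_\infty(x-\mu)$.

By Lemma 1, the average of the $z_{ni}$ over $i$ is $\mu_*+(\bar x_n-\mu)+O_P(\epsilon h)$. Write it as
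$$
\beta_n(\mu_*+hu_n),\qquad u_n\in\mu^\perp.
$$
Then $\beta_n=1+O_P(h)$, and $u_n$ differs by $o_P(1)$ from the projection of $(\bar x_n-\mu)/h$ on $\mu^\perp$. Hence the $u_n$ converge jointly to i.i.d. nondegenerate Gaussian vectors in $\mu^\perp$.

Decompose $G_n=\varphi_n/\beta_n$ as $G_n=S_n+E_n$, where
$$
S_n(w)=\rho\big[\sigma\big(w^\top(\mu_*+hu_n+\epsilon V)\big)\big].
$$

**Lemma 3.** *We have $\|E_c\|_\infty\lesssim\epsilon h|c|$ and $\|E_c\|_2\lesssim\epsilon^{3/2}h|c|$.*

*Proof.* Put $\hat V_n=(\hat Y_n-\hat\rho_n[\hat Y_n])/\beta_n$. On the support of $\rho$ we have $|\hat V_n-V|\lesssim h$. With probability tending to one, both functions are bounded there by a constant $R$.

For a unit vector $w$, let $b=w^\top(\mu_*+hu_n)/\epsilon$. Then
$$
E_n(w)=\epsilon\Big(\hat\rho_n[\sigma(b+w^\top\hat V_n)]-\rho[\sigma(b+w^\top V)]\Big).
$$
If $|b|>R$, this vanishes because $\hat\rho_n[\hat V_n]=\rho[V]=0$. If $|b|\le R$, it is $O_P(\epsilon h)$ uniformly, by (A1). The unit vectors with $|b|\le R$ have measure $\lesssim\epsilon$. ∎

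Define
$$
M_j(c)=\Big|\sum_nc_nu_n^{\otimes j}\Big|,\qquad
\mathcal M(c)=\sum_{j=0}^N(h/r)^jM_j(c),
$$
$$
\mathcal R(c)=M_0(c)+hM_1(c)+r^{3/2}\mathcal M(c).
$$
The Vandermonde matrix of degree $k(i)$ at $i$ points of $\mu^\perp$ has an $i\times i$ minor that is a nonzero polynomial in those points. It therefore has rank $i$ almost surely at the Gaussian limit. It follows that
$$
|c|\lesssim\sum_{j\le k(i)}M_j(c)\quad\text{for all }c\text{ supported on }\{1,\dots,i\}. \tag{9}
$$
Since $k(N)\le N-1$, this gives $\mathcal M(c)\gtrsim(h/r)^{N-1}|c|$ for every $c$.

**Lemma 4.** *Let $U$ be an open ball centered at a nonzero point of $\mu^\perp$. Then*
$$
\|S_c\|_{2,U}\asymp\|S_c\|_2\asymp\mathcal R(c),\qquad
\|S_c\|_\infty\lesssim r^{-1/2}\mathcal R(c).
$$

*Proof.* We first record an expansion for case (II). Put $\Psi_w(s)=\rho[\sigma(s+w^\top V)]$, so that $\Psi_w''$ is the density of $-w^\top V$. By Lemma 1 and Assumption 2, the density of $V$ converges in every $C^j$ norm, with supports in a fixed ball. Hence $\Psi_w$ and its derivatives converge, locally uniformly in $s$ and $w\ne0$, to those of $\Psi_{\infty,w}(s)=\rho[\sigma(s+w^\top V_\infty)]$.

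Let $s=w^\top\mu_*/r$ and $P_j(w)=\sum_nc_n(w^\top u_n)^j$. Taylor's theorem gives
$$
\frac{S_c(w)}r=\sum_{j=0}^N\frac{(h/r)^j}{j!}P_j(w)\Psi_w^{(j)}(s)+O_P\big((h/r)^{N+1}|c|\big). \tag{10}
$$
The remainder is $o_P(\mathcal M(c))$.

**Upper bounds.** Outside a band $|w^\top\mu_*|\lesssim r$ on the unit sphere, the ReLUs are either all active or all inactive. There $|S_c|\lesssim M_0+hM_1$.

Inside the band, $|S_c|\lesssim r\mathcal M(c)$. In case (I) this follows from $|S_n|\lesssim r$ and $\mathcal M(c)\asymp|c|$. In case (II) it follows from (10). The band has measure $\lesssim r$, so both upper bounds follow.

**Lower bound.** The set $U$ contains a closed ball on which $w^\top\mu>0$. With probability tending to one, $S_c(w)=w^\top\sum_nc_n(\mu_*+hu_n)$ on that ball. Hence $\|S_c\|_{2,U}\gtrsim M_0+hM_1$.

Next, parametrize $w$ by its projection $v$ on $\mu^\perp$ and by $s=w^\top\mu_*/r$. Let $D=D_0\times[-s_0,s_0]$, where $D_0\subset U$ is a closed ball of $\mu^\perp$ avoiding the origin and $s_0$ is a large constant. On $D$ we have $w=v+O(r)$ and $w^\top u_n=v^\top u_n$. The change of variables has Jacobian of order $r$. So it remains to prove
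$$
\|S_c/r\|_{L^2(D)}\gtrsim\mathcal M(c). \tag{11}
$$

*Case (II).* Replacing $\Psi_w$ by $\Psi_{\infty,v}$ in (10) costs $o(\mathcal M(c))$. All norms on a finite-dimensional space are equivalent. It therefore suffices to show that homogeneous polynomials $\tilde P_j$ of degree $j$ must all vanish if
$$
\sum_{j\le N}\tilde P_j(v)\Psi_{\infty,v}^{(j)}(s)=0\quad\text{on }D.
$$
Fix $v$ and differentiate twice in $s$. For large $s_0$, the resulting function is supported inside $(-s_0,s_0)$, so it vanishes on all of $\mathbb R$. Its Fourier transform is the characteristic function of $v^\top V_\infty$ times $\sum_j\tilde P_j(v)(\mathrm i\xi)^j$. The first factor is nonzero near $\xi=0$. Hence every $\tilde P_j$ vanishes on $D_0$, and so vanishes identically.

*Case (I).* Let $\delta=\lim h/r>0$ and $\kappa=\lim\epsilon/r$. Uniformly on $D$,
$$
S_n/r=\rho\big[\sigma(s+\delta v^\top u_n+\kappa v^\top V_\infty)\big]+o_P(1).
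$$
The leading terms are linearly independent whenever the $u_n$ are distinct and $s_0$ is large in terms of $\max_n|u_n|$. To see this, choose $v\in D_0$ with the numbers $v^\top u_n$ distinct. The same Fourier argument turns a linear relation into $\sum_nc_ne^{\mathrm i\xi\delta v^\top u_n}=0$ near $\xi=0$, which forces $c=0$.

The Gram matrix of the leading terms is continuous in $(u_n)$. With probability as close to one as we wish, $(u_n)$ lies in a fixed compact set of tuples of distinct points. Choosing $s_0$ for that set proves (11). ∎

### C.4 Proof of Theorem 1

**Cases (I) and (II).** Lemmas 3 and 4 give
$$
\mathcal R(c)\lesssim\|G_c\|_{2,U}+\epsilon^{3/2}h|c|. \tag{12}
$$
In case (I), the last term is $\ll\mathcal R(c)$, because $\mathcal R(c)\gtrsim r^{3/2}|c|$. In case (II), it is $\lesssim\|G_c\|_2$ by Lemma 2. Combining this with the upper bounds in Lemmas 3 and 4, we obtain
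$$
\|G_c\|_2\asymp\mathcal R(c)+\epsilon^{3/2}h|c|,\qquad
\|G_c\|_\infty\lesssim r^{-1/2}\|G_c\|_2. \tag{13}
$$

We have $\mathcal R(c)\asymp\sum_{j\le N}\pi_jM_j(c)$, with the nonincreasing weights
$$
\pi_0=1,\qquad\pi_1=h,\qquad\pi_j=r^{3/2}(h/r)^j\quad(j\ge2).
$$
The conditions $M_j(c)=0$ for $j<k(i)$ define a subspace of codimension at most $i-1$. On it, $\mathcal R(c)\lesssim\pi_{k(i)}|c|$. On the span of the first $i$ coordinate vectors, (9) gives $\mathcal R(c)\gtrsim\pi_{k(i)}|c|$. Since $\beta_n\to1$, the min–max principle yields
$$
\lambda_i(K)\asymp\pi_{k(i)}^2+\epsilon^3h^2\asymp\bar\lambda_i.
$$

**Case (III).** This part holds for every $\mu$. Put $\bar\varphi(w)=\rho[\sigma(w^\top(\mu+\epsilon Y))]$. Then $\|\bar\varphi\|_2\asymp\|\bar\varphi\|_\infty\asymp1$. Lemma 1 and (A1) give $\|\varphi_n-\bar\varphi\|_\infty\lesssim h$, and Lemma 2 gives $h|c|\lesssim\|\varphi_c\|_2$. Therefore
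$$
\|\varphi_c\|_2\asymp\|\varphi_c\|_\infty\asymp\Big|\sum_nc_n\Big|+h|c|. \tag{14}
$$
So $\lambda_1(K)\asymp1$ and $\lambda_i(K)\asymp h^2$ for $i\ge2$, in agreement with $\bar\lambda_i$.

**Finite width.** Condition on the data and put $\Phi(w)=K^{-1/2}(\varphi_n(w))_{n\le N}$. Then $\mathbb E\,\Phi\Phi^\top=I$. By (13) or (14),
$$
|\Phi(w)|=\sup_{c\ne0}\frac{|\varphi_c(w)|}{\|\varphi_c\|_2}\lesssim r^{-1/2}|w|.
$$
The length and direction of a Gaussian row are independent, so $\mathbb E|\Phi|^4\lesssim1/r$. Since $r\ge\epsilon\ge m^{-1/2}$,
$$
\mathbb E\Big\|\frac1m\sum_q\Phi(w_q)\Phi(w_q)^\top-I\Big\|_F^2\lesssim\frac1{mr}\le m^{-1/2}.
$$
Consequently
$$
(1-o_P(1))K\preceq F^0F^{0\top}/m\preceq(1+o_P(1))K, \tag{15}
$$
which proves the theorem. ∎

## Appendix D: Proofs for the training time

### D.1 Proof of Theorem 2

For $N>d$, the two terms of $\bar\lambda_N$ are equal at $\epsilon=h^{1-1/k}$. One is nonincreasing in $\epsilon$ and the other is increasing. Hence $\bar\lambda_N\ge L^{-5/2+3/(2k)}$ for every scaling. For $N\le d$ we have $\bar\lambda_N=1/L$. In both cases $\alpha^4/m=m\lambda_N^2\gg1$, so Proposition 1 applies.

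Let $v_i$ be orthonormal eigenvectors of $F^0F^{0\top}$. By (1), uniformly in $t$,
$$
2\ell(\theta^t)=\sum_{i=1}^N\Big(1-\eta\frac{\lambda_i}{\lambda_1}\Big)^{2t}\langle v_i,e^0\rangle^2+o_P(1). \tag{16}
$$
This tends to zero if $t\gg\lambda_1/\lambda_N$.

Given the inputs and initial weights, $\langle v_N,e^0\rangle$ is Gaussian with variance $\varsigma^2$. So $|\langle v_N,e^0\rangle|\gtrsim1$, and the last summand is $\gtrsim1$ whenever $t\lesssim\lambda_1/\lambda_N$.

Theorem 1 gives $\lambda_1/\lambda_N\asymp1/\bar\lambda_N$. Substituting $\epsilon=L^{-a}$ gives the table. ∎

### D.2 Proof of Corollary 1

**(a)** In (16), the $i$-th factor tends to one if $s_i>s$, and to zero if $s_i<s$. Note that $s_1=0$. For $i\ge2$, the initial output $\langle v_i,F^0w_O^0\rangle$ is centered, with conditional variance $\lesssim\lambda_i\ll1$. The variables $\langle v_i,y\rangle$ are i.i.d. standard Gaussians, which gives the claim.

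**(b)** The upper bound in D.1 did not use the label noise. For the lower bound, we construct a vector $c$ with
$$
|c|\asymp1,\qquad c^\top Kc\lesssim\bar\lambda_N,\qquad|c^\top y|\gtrsim1.
$$
In case (III), take $c=(1,-1,0,\dots,0)$ and use (14) and the central limit theorem.

In the other cases, $y_n=\cos(b^\top u_n)+o_P(1)$. The function $\cos(b^\top u)$ and the monomials of degree less than $k(N)$ are linearly independent analytic functions on $\mu^\perp$, and there are at most $N$ of them. Their evaluation vectors at the limiting Gaussian points are therefore linearly independent almost surely. So there is a unit vector $c'$ with $M_j(c')=0$ for $j<k(N)$ and $|c'^\top y|\gtrsim1$. Take $c_n=c_n'/\beta_n$ and use (13).

By (15), $|c^\top F^0w_O^0|\ll1$, so $|c^\top e^0|\gtrsim1$. If $t\ll1/\bar\lambda_N$, then
$$
\big|c-(I-\gamma H^0)^tc\big|^2\le t\gamma\,c^\top H^0c\ll1.
$$
Now (1) gives $|c^\top e^t|\gtrsim1$.

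**(c)** By interlacing, $\lambda_N(K)\lesssim\bar\lambda_{N_*}$ and $\lambda_1(K)\gtrsim1$. Boundedness of the tokens gives $\lambda_1(K)\lesssim1$. In case (III), Lemma 2 supplies the matching lower bound on $\lambda_N(K)$.

In the other cases, fix a group with mean $\mu$, and let $c'$ be the restriction of $c$ to that group. Choose $U$ in Lemma 4 so that its closure avoids the hyperplanes orthogonal to the other means. With probability tending to one, the other groups' features are linear on $U$. Thus $\varphi_c(w)=\varphi_{c'}(w)+w^\top p$ on $U$, for some vector $p$.

The function $\varphi_{c'}$ vanishes on a fixed closed ball inside $U$ on which $w^\top\mu<0$. Hence $|p|\lesssim\|\varphi_c\|_2$, and therefore $\|\varphi_{c'}\|_{2,U}\lesssim\|\varphi_c\|_2$.

Apply (12) within the group. Its last term is negligible in case (I), and it is $\lesssim\|\varphi_c\|_2$ in case (II) by Lemma 2. Then (13) gives $\|\varphi_{c'}\|_2\lesssim\|\varphi_c\|_2$. Since $\bar\lambda_i$ is nonincreasing up to constants, summing over the groups gives $\lambda_N(K)\gtrsim\bar\lambda_{N_*}$.

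Finally, Chebyshev's inequality gives
$$
\|F^0F^{0\top}/m-K\|\lesssim m^{-1/2}, \tag{17}
$$
which is $\ll\bar\lambda_{N_*}$. The argument of D.1 completes the proof. ∎

### D.3 Proof of Theorem 3

In part (a), the eigenvalues follow from (14) and (17), since $m^{-1/2}\ll h^2$.

In part (b), $\epsilon=m^{-1/2}\ll h$. By (6), uniformly on the unit sphere,
$$
\varphi_n(w)/h=\sigma(w^\top\bar x_n/h)+o(1).
$$
The vectors $\bar x_n/h$ converge jointly to i.i.d. $\mathcal N(0,\Sigma)$ vectors, which are pairwise non-parallel almost surely. The limiting ReLU functions have distinct kink hyperplanes, so they are linearly independent. Hence $K/h^2$ converges in law to a matrix that is almost surely positive definite. By (17), every $\lambda_i$ has order $h^2$.

In both parts, $\alpha^4/m\asymp m/L^2\gg1$. The argument of D.1 shows that the number of steps has the order of $\lambda_1/\lambda_N$, which is $L$ in (a) and $1$ in (b). ∎
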